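# Universal Plateau of the Density of Change in Large, Weakly Forced Gridworlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random traps modify the policy that steers a diffusing particle to a target in minimum time. Expanding in the bias $\varepsilon$ at fixed lattice size $L$, Bilaï Biloa and Pierre-Louis found that this modification peaks at trap concentration $1/(R+1)$, where $R$ is the trap strength. For independent traps of fixed concentration and strength, we determine the range of validity of this expansion up to a factor $\ln^2L$, and we solve the weak-bias problem beyond it. When $\varepsilon\ll1/L$, the traps change a vanishing fraction of the optimal actions as $L\to\infty$. When $(\ln L)^2/L\ll\varepsilon\ll1$, we prove that the optimal force at a typical site $(x,y)$ is horizontal with limiting probability $|x|/(|x|+|y|)$. Every policy chosen without knowing the traps is then wrong on an expected fraction of the sites that is asymptotically at least $1-\ln2\simeq31\%$, and this bound is sharp. In this regime the peak flattens into a plateau whose height depends neither on the concentration nor on $R$. The same law holds when $R-1$ decays as any power of $L$.

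---

***Introduction—*** Steering through a noisy and heterogeneous medium is a task shared by microswimmers, driven colloids and robots [1,2]. The controller needs a policy, which assigns a direction of force to each position. It is therefore useful to know how much of a policy designed for a clean medium remains correct in a disordered one.

Bilaï Biloa and Pierre-Louis [3] introduced the *density of change* to measure this in a gridworld with random traps. They observed a maximum as a function of the trap concentration $c_d$. Using the first-order expansion in the force [4] and a central limit approximation, they located it at $c_d=1/(R+1)$. Their computations on a $65\times65$ lattice also show a maximum at finite bias.

Rigorous work on control in random media mainly concerns optimal values and the existence of optimal strategies. Examples are the homogenization of viscous Hamilton–Jacobi equations [5], controlled walks in one dimension [6], and percolation Markov decision processes [7]. The closest explicit law that we know for the optimal action belongs to exponential last-passage percolation, an exactly solvable model without thermal noise. There, the geodesic of direction $(x,y)$ starts horizontally with probability $\sqrt x/(\sqrt x+\sqrt y)$ [8].

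Here we obtain the law of the optimal action in the gridworld of Ref. [3], for a bias that is weak on the lattice scale but dominates diffusion on the scale of the system. The law does not depend on the disorder distribution, within the bounded class specified below. It gives a sharp lower bound on the change of the policy and limits how far the weak-force theory can be extended. The proofs are in the Supplemental Material (SM) at the end of the paper. They use correctors as in homogenization [9], a greedy lattice animal estimate [10], and the principle that strict convexity turns weak convergence into strong convergence [11].

***Model—*** The particle moves on $\Lambda=\{-L,\dots,L\}^2$, with the target at the origin. Jumps out of $\Lambda$ are suppressed. Under an action $a\in\mathcal A=\{\pm e_1,\pm e_2\}$, the rate from $s$ to its neighbor $s+e$ is
$$
\tau_s^{-1}\exp(\varepsilon\,a\cdot e),\qquad \varepsilon=Fd/(2k_{\rm B}T)>0,
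$$
where $F$ is the force and $d$ the lattice constant. In Ref. [3], $\tau_s=R$ with probability $c_d$, and $\tau_s=1$ otherwise.

We allow more general independent, identically distributed waiting times. Brackets denote the disorder average. Write $\tau_s=\langle\tau\rangle(1+\xi_s)$ and $v^2=\langle\xi_s^2\rangle$. **Throughout, we assume** that for a fixed constant $K$,
$$
K^{-1}\le1+\xi_s\le K,\qquad|\xi_s|\le Kv,\qquad v\ge L^{-K}.\tag{1}
$$
The distribution may depend on $L$. Equation (1) covers all fixed $0<c_d<1$ and $R>1$. It also covers $R=1+L^{-k}$ for any fixed $k>0$.

***Optimal policies—*** Let $T(s)$ be the minimal mean first-passage time from $s$, divided by $\langle\tau\rangle$. The Bellman equation is equivalent to $T(0)=0$ and
$$
\min_{a\in\mathcal A}\mathcal L_aT(s)+1+\xi_s=0\qquad(s\ne0),\tag{2}
$$
where
$$
\mathcal L_af(s)=\sum_{e:\,s+e\in\Lambda}e^{\varepsilon a\cdot e}\,[f(s+e)-f(s)].
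$$
The optimal actions are the minimizers in Eq. (2). Let $\pi_s^{\rm d}$ be the uniform distribution on them. The superscript ${\rm h}$ refers to the homogeneous problem $\xi=0$, and an overline denotes the average over $s=(x,y)\in\Lambda\setminus\{0\}$.

Our main result concerns the regime
$$
L\to\infty,\qquad\varepsilon\to0,\qquad\varepsilon L/\ln^2L\to\infty.\tag{3}
$$
There is no upper bound on $L$ in terms of $\varepsilon$, so one may take $L\to\infty$ first.

**Theorem 1.** *Under Eqs. (1) and (3),*
$$
\overline{\sum_{a}\bigl|\langle\pi_s^{\rm d}\rangle(a)-\pi_s^\infty(a)\bigr|}\to0,
\qquad
\pi_s^\infty(a)=\frac{\max(-a\cdot s,\,0)}{|x|+|y|}.\tag{4}
$$
*The expected fraction of sites with several optimal actions tends to zero.*

Thus the disorder-averaged force points straight at the target, although each individual force lies along a lattice axis.

***Density of change—*** At a site with a unique homogeneous optimal action $\phi_s$, the density of change is $1-\langle\pi_s^{\rm d}\rangle(\phi_s)$. Reference [3] extends it to degenerate sites through a Kullback–Leibler divergence. If the set $\mathcal A_s^{\rm h}$ of homogeneous optimal actions has $k$ elements, that definition reads
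$$
\rho_s=1-k\prod_{a\in\mathcal A_s^{\rm h}}\langle\pi_s^{\rm d}\rangle(a)^{1/k}.\tag{5}
$$

**Corollary.** *Assume Eqs. (1) and (3).*

*(a) Let $\phi$ be any deterministic policy that does not depend on the realization of the disorder, for instance a homogeneous optimal policy. Then*
$$
\liminf\ \overline{1-\langle\pi_s^{\rm d}\rangle(\phi_s)}\ \ge\ 1-\ln2.\tag{6}
$$
*Equality holds for the policy that pushes inward along the coordinate of larger modulus.*

*(b) If $\rho$ and $\rho'$ correspond to two distributions satisfying Eq. (1), then $\overline{|\rho_s-\rho_s'|}\to0$. Moreover $\liminf\overline\rho>0.06$, whatever the degeneracies of the homogeneous problem.*

*Proof.* The ratio $q=\min(|x|,|y|)/\max(|x|,|y|)$ at a uniformly chosen site is asymptotically uniform on $[0,1]$. Since $1-\max_a\pi_s^\infty(a)=q/(1+q)$, part (a) follows from $\int_0^1q\,dq/(1+q)=1-\ln2$.

Equation (5) is uniformly continuous in $\langle\pi_s^{\rm d}\rangle$, which can therefore be replaced by $\pi_s^\infty$. The result does not involve the disorder. It equals $1$ if $\mathcal A_s^{\rm h}$ contains an outward action. Otherwise it is at least $q/(1+q)$ for $k=1$, and equals $(1-\sqrt q)^2/(1+q)$ for $k=2$. The minimum of these two expressions integrates to $4\arctan\frac13-1-\ln\frac54>0.06$. ∎

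The smaller constant in (b) is needed only to allow for exact ties in the homogeneous problem.

***Weak-force expansion—*** The first-order rule of Refs. [3,4] picks the action along which the zero-force first-passage time, in the same landscape, decreases fastest. The next result locates its breakdown.

**Theorem 2.** *Assume Eq. (1) and let $L\to\infty$. If $\varepsilon L\to0$, then $\overline\rho\to0$, and the first-order rule gives the optimal action on an expected fraction $1-o(1)$ of the sites. In the regime (3), it gives a nonoptimal action on an expected fraction at least $1-\ln2-o(1)$.*

We outline the mechanism behind Theorem 1, leaving its justification to the SM. In the quadrant $x,y>0$, set $b=2\sinh\varepsilon$ and $T=(x+y)/b+h+\text{const}$. If only the two inward actions are kept, Eq. (2) becomes
$$
\Delta h-b\,\partial_+h-b\,|\partial_-h|+\xi=0,\qquad\partial_\pm\simeq\tfrac12(\partial_x\pm\partial_y).
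$$
The action is set by the sign of $\partial_-h$. This equation is invariant under a common rescaling of $h$ and $\xi$, which explains why the trap strength drops out.

On distances shorter than $1/b$, the traps contribute to $\partial_-h$ an almost Gaussian term of variance
$$
\sigma^2\simeq\frac{v^2}{8\pi}\ln\frac1\varepsilon .
$$
Averaging over this term replaces the absolute value by the strictly convex function
$$
\Psi(p)=\int|p+z|\,d\Phi(z)=p\,[2\Phi(p)-1]+2\Phi'(p),
$$
where $\Phi$ is the standard normal distribution function. The large-scale profile $h\simeq\sigma H$ then obeys $\partial_+H+\Psi(\partial_-H)=0$. The solution whose characteristics are rays through the target is
$$
H=p\,(x-y)-\Psi(p)(x+y)=-2(x+y)\Phi'(p),\qquad\Phi(p)=\frac{x}{x+y}.\tag{7}
$$
Since $\partial_-H=p$, the horizontal action wins with probability $\Phi(p)$, which is Eq. (4).

We add three remarks. First, the concentration $1/(R+1)$ survives in the time gained by knowing the traps. The proof also gives, under Eqs. (1) and (3),
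$$
T^{\rm h}(s)-\langle T(s)\rangle=\frac{v\sqrt{\ln(1/\varepsilon)}}{2\pi}\Bigl[(x+y)\,e^{-p^2/2}+o(L)\Bigr],\tag{8}
$$
with the error measured in spatial mean for $s/L$ in any compact subset of $(0,1)^2$. For two-level traps,
$$
v=\frac{(R-1)\sqrt{c_d(1-c_d)}}{1+(R-1)c_d},
$$
which is largest at $c_d=1/(R+1)$.

Second, Eq. (8) shows that the relative gain in time vanishes, even though a finite fraction of the policy changes. A large density of change therefore does not imply that a map of the traps is valuable.

Third, our statements are asymptotic. They do not exclude a residual maximum whose height above the plateau tends to zero. They also do not cover $R\to\infty$ or $c_d\to0$, so they do not conflict with the computations of Ref. [3] for very deep traps on a small lattice.

***Conclusion—*** For disorder satisfying Eq. (1), the limits of weak bias and large size do not commute. Traps leave almost all actions unchanged when $\varepsilon\ll1/L$. When $(\ln L)^2/L\ll\varepsilon\ll1$, they change asymptotically at least a fraction $1-\ln2$ of them, and the optimal action follows the universal law (4). The crossover between these regimes, and the law at a bias of order one, remain open.

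---

## Supplemental Material

Sections S1–S5 assume Eqs. (1) and (3). After preliminary estimates, we bound $\langle T\rangle$ from above (S3) and from below (S4). Section S5 deduces the law of the action from these two bounds. Section S6 proves Theorem 2.

### S1. Notation and estimates on the optimal walk

Set
$$
b=2\sinh\varepsilon,\quad\ell=1/b,\quad\lambda=\ln\ell,\quad r=\ell\lambda^{-1/4},\quad D=\lceil\ell\lambda\rceil .
$$
By Eq. (3), we can choose an integer $n$ with
$$
\sqrt{\ell L\ln L}\ll n\ll L/\sqrt{\ln L}.\tag{S1}
$$
Then $r\ll\ell\ll D\ll n$ and $bn\gg\ln L$. A quantity is *negligible* if it is $O(L^{-k})$ for every $k$. Positive constants $C,c$ may depend on $K$ and on a fixed compact set $\mathcal K\subset(0,1)^2$. We extend $\xi$ to an i.i.d. field on $\mathbb Z^2$.

Let $\Delta f(s)=\sum_e[f(s+e)-f(s)]$. We write $\nabla_i$ for forward differences and $\nabla^j$ for any difference of order $j$. The generator without walls satisfies
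$$
\mathcal L^\infty_{-e_i}=\Delta-b\,\partial_i,\qquad
b\,\partial_if(s)=(1-e^{-\varepsilon})\nabla_if(s)+(e^\varepsilon-1)\nabla_if(s-e_i).
$$
Thus $\partial_i$ is a convex combination of two one-sided differences. Likewise, $\mathcal L^\infty_{e_i}-\Delta$ is $b$ times such a combination. Put $\partial_\pm=(\partial_1\pm\partial_2)/2$.

Let $X_t$ be the controlled walk with generators $\mathcal L_a$, let $E_s$ be its expectation in a fixed landscape, and let $\theta$ be its hitting time of the origin. By Eq. (2),
$$
T(s)=\min E_s\int_0^\theta(1+\xi_{X_t})\,dt ,
$$
where history-dependent policies are allowed. Using a homogeneous optimal policy gives $\langle T\rangle\le T^{\rm h}$.

We use the potential kernel $\mathfrak a$ [12], which satisfies $\mathfrak a(0)=0$, $\Delta\mathfrak a=\delta_0$ and
$$
\mathfrak a(z)=(2\pi)^{-1}\ln|z|+k_0+O(|z|^{-2}).
$$
It is strictly increasing in each $|z_i|$. Indeed, $\mathfrak a(z)=\int_0^\infty e^{-4t}[I_0(2t)^2-I_{z_1}(2t)I_{z_2}(2t)]\,dt$, and the Bessel functions $I_k$ decrease with $|k|$.

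**Lemma 1.** *In every landscape, $|T(s)-T(s')|\le C\ell(|s-s'|+D)$. The same holds for $T^{\rm h}$.*

*Proof.* Let $z=X-s'$ and $W(z)=C_0\ell^2\mathfrak a(z)+2\ell|z|$. Push against the largest component of $z\ne0$, say $z_1\ge|z_2|$. Then
$$
\partial_1\mathfrak a\ge c/|z|,\qquad\Delta|z|\le C/|z|,\qquad\partial_1|z|\ge2^{-1/2}-C/|z|.
$$
Hence $\mathcal L^\infty_{-e_1}W\le(C-cC_0)\ell/|z|-\sqrt2\le-1$ for large $C_0$. Suppressed jumps would increase $W$, so the bound also holds at the walls.

The walk therefore reaches $s'$ in mean time at most $W(s-s')\le C\ell(|s-s'|+D)$. Follow this policy until it reaches $s'$ or the target, and then act optimally. Exchanging $s$ and $s'$ completes the proof. ∎

In particular, an optimal walk has $E_s\theta\le C\ell(|s|+D)$.

Tile $\mathbb Z^2$ with boxes $Q$ of side $D$. Given weights $Z_Q\ge0$, write $Z(s)=Z_Q$ for $s\in Q$. Let $Z^*$ be the supremum of the average weight over finite connected sets of boxes that contain the box of the origin.

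**Lemma 2.** *In every landscape, an optimal walk satisfies $E_s\int_0^\theta Z(X_t)\,dt\le C\ell L\,Z^*$.*

*Proof.* Let $t_0=\ell D$ and $J(z)=\cosh(z_1/D)\cosh(z_2/D)$. For every action, $\mathcal L_aJ(\cdot-X_0)\le(C/t_0)J(\cdot-X_0)$. This includes the walls, where suppressed jumps would increase $J$.

*Number of boxes.* Cut the trajectory whenever it has moved a distance $D$, in maximum norm, since the last cut. Along a completed piece, $J$ stays bounded and grows from $1$ to at least $\cosh1$. Dynkin's formula, summed over the pieces, bounds their expected number by $1+CE_s\theta/t_0\le CL/D$. Each piece meets at most $C$ boxes.

*Time per box.* Set $Y_t=T(X_t)$ for $t\le\theta$, and $Y_t=-(t-\theta)/K$ afterwards. Then $Y_t+t/K$ is a supermartingale. The inequality for $J$ shows that the displacement $\delta X$ in a time at most $t_0$ has $Ee^{|\delta X|/D}\le C$. By Lemma 1, the corresponding increment of $Y/t_0$ has modulus at most $C(1+|\delta X|/D)$. For a small constant $\alpha>0$, we get
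$$
E\bigl[e^{\alpha(Y_{t+t_0}-Y_t)/t_0}\,\big|\,\text{past}\bigr]\le1-\alpha/K+C\alpha^2<1 .
$$
Thus $Ee^{\alpha(Y_t-Y_0)/t_0}\le Ce^{-ct/t_0}$.

If $t<\theta$ and $X_0,X_t$ lie in the same box, then $Y_t-Y_0\ge-Ct_0$. This event therefore has probability at most $Ce^{-ct/t_0}$. Once a box is entered, the expected total time spent in it is at most $Ct_0$.

The expectation in the lemma is thus at most $Ct_0\,E_s\sum_{Q\text{ visited}}Z_Q$. The visited boxes form a connected set, so this is at most $Ct_0Z^*L/D$. ∎

### S2. Correctors

Fix a smooth function $\omega$ equal to $1$ for $|z|\le1/2$ and to $0$ for $|z|\ge1$. Define
$$
G(z)=\omega(z/r)\bigl[(2\pi)^{-1}\ln r+k_0-\mathfrak a(z)\bigr],\qquad\mu=\delta_0+\Delta G .
$$
Then $\sum\mu=1$. For $r/4\le|z|\le2r$ the bracket is bounded and harmonic. By the interior difference estimates for harmonic functions [12], its differences of order $j$ are $O(r^{-j})$ near the support of $\mu$. Together with the expansion of $\mathfrak a$, this gives
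$$
\begin{gathered}
|\nabla^j\mu|\le Cr^{-2-j}\quad(0\le j\le3),\qquad\|G\|_1\le Cr^2,\qquad\|G\|_2\le Cr,\\
|\nabla G|\le\frac C{1+|z|},\quad\|\nabla G\|_1\le Cr,\quad\|\nabla G\|_2\le C\sqrt\lambda,\quad\|\nabla^2G\|_1\le C\lambda .
\end{gathered}\tag{S2}
$$

Let $\chi=G*\xi$, $\zeta=\partial_-\chi$ and $\sigma^2=\langle\zeta^2\rangle$. For $0<|z|<r/3$ we have $\partial_-G=-(z_1-z_2)/(4\pi|z|^2)+O(|z|^{-2})$. Therefore
$$
\sigma^2=(1+o(1))\,v^2\lambda/(8\pi).
$$
Each independent term of $\zeta$ is $O(v)=o(\sigma)$, so $\zeta/\sigma$ converges in law to a standard Gaussian by Lindeberg's theorem. By Eq. (1), negligible quantities are $o(\sigma)$.

For a constant $p$, define the stationary field
$$
\mathcal E=\mu*\xi-b\,\partial_+\chi-b\,|\sigma p+\zeta|+b\sigma\Psi(p).
$$
The Gaussian limit gives $\langle\mathcal E\rangle=o(b\sigma)$. Define weights by
$$
b\sigma Z_Q=\max_Q\bigl(|\mu*\mathcal E|+b|\partial_1G*\mathcal E|+b|\partial_2G*\mathcal E|\bigr).
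$$

**Lemma 3.** *$\langle Z^*\rangle\to0$, uniformly for bounded $p$.*

*Proof.* Say that $Y$ has *scale* $\varsigma$ if $\langle e^{\beta(Y-\langle Y\rangle)}\rangle\le e^{\beta^2\varsigma^2}$ for all real $\beta$. By the bounded differences inequality [13], a function that changes by at most $c_z$ when $\xi_z$ changes has scale $(\sum c_z^2)^{1/2}$. For $m$ centered variables of scale $\varsigma$ and $\beta>0$, the standard maximal bound is
$$
\ln\bigl\langle e^{\beta\max_j|Y_j|}\bigr\rangle\le C\bigl(\beta\varsigma\sqrt{\ln 2m}+\beta^2\varsigma^2\bigr).\tag{S3}
$$

Changing $\xi_{s-z}$ changes $\mathcal E(s)$ by at most $\gamma(z)=Cv(|\mu(z)|+b|\partial_1G(z)|+b|\partial_2G(z)|)$. By Eq. (S2), $\|\gamma\|_1\le Cv$ and $\|\gamma\|_2\le Cb\sigma$.

Let $k$ be one of the kernels $\mu$, $b\partial_1G$, $b\partial_2G$. The field $k*\mathcal E$ has constant mean $o(b\sigma)$. By Young's inequality, its value at a site has scale
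$$
\min(\|k\|_2\|\gamma\|_1,\ \|k\|_1\|\gamma\|_2)\le Cb\sigma\lambda^{-1/4}.
$$
Also $\|\nabla k\|_1\le Cb\lambda$. The increment of $k*\mathcal E$ over a distance $O(\ell\lambda^{-2})$ therefore has scale $Cb\sigma/\lambda$.

Take a grid of spacing $\lfloor\ell\lambda^{-2}\rfloor$ in $Q$. Apply Eq. (S3) to its $O(\lambda^6)$ points, and then to the $O(\ell^3)$ increments between each site and its nearest grid point. With Hölder's inequality, we obtain $\langle e^{\beta Z_Q}\rangle\to1$ for every fixed $\beta$.

The weight $Z_Q$ depends only on sites within distance $Cr\ll D$ of $Q$. The weights are thus independent within each of the four parity classes of boxes. By Hölder's inequality again, eventually $\langle\exp(\beta\sum_{Q\in A}Z_Q)\rangle\le2^{|A|}$ for every finite set $A$.

At most $C^j$ connected sets of $j$ boxes contain a given box. Hence $\mathbb P(Z^*>z)\le\sum_{j\ge1}(2Ce^{-\beta z})^j$, and $\limsup\langle Z^*\rangle\le C/\beta$. Let $\beta\to\infty$. ∎

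### S3. Upper bound on the mean time

The time needed to find the target from nearby can exceed the precision $\sigma L$ that we need. We subtract it by setting
$$
M=\min_{|s|_1=n}T^{\rm h}(s)-\ell n,\qquad h=T-\ell|s|_1-M,\qquad h^0=T^{\rm h}-\ell|s|_1-M .
$$
By Lemma 1, $|h^0|\le C\ell L$.

**Lemma 4.** *On $L\mathcal K$, $\langle h\rangle\le h^0\le\delta_L$ with $\delta_L$ negligible.*

*Proof.* The first inequality is $\langle T\rangle\le T^{\rm h}$. We prove the second in three steps.

*A path on which $h^0$ is small.* Let $d_j=\ell(1-e^{-\varepsilon(L-j)})_+$ and $V(s)=\sum_{0\le j<|s|_1}d_j$. For $1\le j=|s|_1\le L$ and every action,
$$
\mathcal L_aV\ge(1+e^{-\varepsilon})d_j-(1+e^\varepsilon)d_{j-1}=-1 .
$$
For $j>L$, $\mathcal L_aV=0$. Thus $T^{\rm h}-V$ is superharmonic off the origin under a homogeneous optimal policy. By the strong minimum principle, each connected component of a sublevel set contains the origin.

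Apply this at a site where the minimum defining $M$ is attained. Since $V-\ell|s|_1$ is negligible for $|s|_1\le n$, we obtain a lattice path from the origin to $\{|s|_1=n\}$ on which $h^0\le\delta_L'$, with $\delta_L'$ negligible. The function $h^0$ has the symmetries of the square. We may therefore fold the path into the triangle $0\le y\le x$, $x+y\le n$.

*Diagonal sites.* In the open quadrant, use the action $-e_1$ if $x\ge y$ and $-e_2$ otherwise. Until the walk meets an axis or a wall, $h^0(X_t)$ is a submartingale by Eq. (2), and $e^{\varepsilon(x+y)}$ is a martingale.

Start at $(k,k)$ with $2k\le n/2$. The walk reaches $x+y=n$ before an axis with probability at most $e^{-\varepsilon n/2}$. Otherwise, its trajectory folded into the triangle joins the diagonal to the axis, and by planarity it meets the path above. Stopping at the first such meeting shows that $h^0(k,k)$ is bounded above by a negligible quantity.

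*Other sites.* Start at $s=(x_0,y_0)\in L\mathcal K$ with the same policy, and let $m=n/100$. By Eq. (S1), the martingale parts of $x+y$ and $x-y$ stay below $m$ in modulus up to time $2\ell L$, except with negligible probability $Ce^{-cm^2/(\ell L)}$.

The drift of $x+y$ is $-b$, and off the diagonal so is that of $|x-y|$. On the event above, the walk reaches the diagonal while its smaller coordinate changes by at most $m$. Each later excursion from the diagonal has $|x-y|\le3m$ and lasts at most $3\ell m$. Its first diagonal visit after time $\ell(x_0+y_0-40m)$ therefore has $36m\le x+y\le41m$, and no axis or wall has been touched. Optional stopping and the diagonal case finish the proof. ∎

### S4. Lower bound on the mean time

**Lemma 5.** *Uniformly on $L\mathcal K$, $\langle h(s)\rangle\ge\sigma H(s)-o(\sigma L)$, with $H$ given by Eq. (7). Moreover, $h^0$ is negligible there.*

*Proof.* We construct an approximate subsolution of Eq. (2).

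*A barrier for the walls.* Fix $0<\eta\le1/10$ with $\mathcal K\subset(0,1-4\eta]^2$. Define $\psi$ by $\psi(-\infty)=0$ and
$$
\psi'(z)=\tfrac32\min\bigl\{1,\ e^{\eta^2b[z-(1-2\eta)L]}\bigr\}.
$$
Set $B=\ell[\psi(x+\eta y)+\psi(y+\eta x)]$. This function is nonnegative, and negligible on $L\mathcal K$.

With $m=\psi'(x+\eta y)+\psi'(y+\eta x)\le3$, the inequality $0\le\psi''\le\eta^2b\psi'$ gives
$$
\Delta B\le2\eta^2m,\qquad b\,\partial_iB\ge\eta m/2 .
$$
Hence $\mathcal L^\infty_{-e_i}B\le0$. Also $0\le\nabla_iB\le\frac32(1+\eta)\ell$.

*The subsolution.* For a constant $p$ in a bounded set, let $\Xi=G*(\xi+\mathcal E)$ and
$$
u=\ell(x+y)+\sigma[p(x-y)-\Psi(p)(x+y)]+\Xi-B .
$$
In every landscape $|\mathcal E|\le C$, so $|\nabla\Xi|\le Cr=o(\ell)$. Moreover,
$$
\Delta\Xi+\xi=\mu*\mathcal E+(\mu*\xi-\mathcal E),\qquad|\mu*\xi-\mathcal E|\le Cb(r+\sigma)=o(1).
$$
We claim that, on $\Lambda$ and for all four actions,
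$$
\mathcal L_au+1+\xi\ge-b\sigma Z.\tag{S4}
$$

For $a=-e_i$, the definition of $\mathcal E$ gives
$$
\mathcal L_a^\infty u+1+\xi\ge\mu*\mathcal E-b\,\partial_iG*\mathcal E\ge-b\sigma Z .
$$
For $a=e_i$, we use $\nabla_iu\ge-2\ell/3$ to get
$$
\mathcal L_a^\infty u+1+\xi\ge\mu*\mathcal E+\tfrac13-6\eta^2-o(1)\ge-b\sigma Z .
$$
Across the wall $x=L$, we have $\nabla_1u\le-\ell/2+o(\ell)$. Across $x=-L$, we have $\nabla_1u\ge(1-3\eta/2)\ell-o(\ell)$. The same holds in $y$. Every suppressed jump would thus decrease $u$, so $\mathcal L_au\ge\mathcal L_a^\infty u$. This proves Eq. (S4).

Stop an optimal walk from $s\in L\mathcal K$ when $|X|_1=n$. Dynkin's formula and Lemma 2 give
$$
(T-u)(s)\ge\min_{|s'|_1=n}(T-u)(s')-C\sigma LZ^*.\tag{S5}
$$

*The neighborhood of the target.* Let
$$
S=\sigma+\max_{[-2L,2L]^2}\bigl(|\nabla\chi|+\ell|\mu*\xi|+b|\chi|\bigr).
$$
The three fields are centered and have scale $C\sigma$, so $\langle S\rangle\le C\sigma\sqrt{\ln L}$. Within distance $r$ of $\Lambda$ we have $|\mathcal E|\le CbS$, and hence $|\Xi|\le C\ell S$ on $\Lambda$. It follows that $u(s')\le\ell n+CnS$ when $|s'|_1=n$.

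An optimal walk from such a site has $T^{\rm h}(s')\le E_{s'}\theta\le C\ell n$. Its expected time on the walls is at most $C(bE_{s'}\theta+\ell)\le Cn$. This follows from Dynkin's formula, the inequality
$$
\mathcal L_ae^{b(x-L)}\le Cb^2-cb\,\mathbf 1_{x=L},
$$
and its three analogues. Since $\mathcal L_a\chi+\xi\ge-CS(b+\mathbf 1_{\rm wall})$, Dynkin's formula for $\chi$ gives $E_{s'}\int_0^\theta\xi_{X_t}dt\ge-CnS$. Therefore
$$
T(s')\ge T^{\rm h}(s')-CnS\ge M+\ell n-CnS .
$$

The minimum in Eq. (S5) is thus at least $M-CnS$. Average over the disorder, using Lemma 3 and $n\langle S\rangle=o(\sigma L)$. Choosing $p$ as in Eq. (7) at the starting site proves the first claim.

For the second claim, take $u=\ell(x+y)-B$, which satisfies $\mathcal L_au\ge-1$ by the same computation. The same stopping argument gives $h^0\ge-B$. Combine this with Lemma 4. ∎

### S5. Proof of Theorem 1 and Eq. (8)

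By symmetry, and by exhausting $(0,1)^2$ with compact sets, it suffices to work on $L\mathcal K$. Now $p=\Phi^{-1}(x/(x+y))$ depends on position.

An estimate *in the mean* on a field $f$ refers to $L^{-2}\sum_{s\in L\mathcal K}\langle|f(s)|\rangle$, for every compact $\mathcal K$. Convolution with a kernel $k$ of range $o(L)$ multiplies such an estimate by at most $\|k\|_1$, after enlarging $\mathcal K$. For $\kappa\in C_c^\infty((0,1)^2)$, write
$$
[f]_\kappa=L^{-2}\sum_s\kappa(s/L)\langle f(s)\rangle .
$$

**Step 1: a gradient bound.** Let $g=\Delta h-b\,\partial_+h+\xi$. For $a=-e_1$ and $a=-e_2$, the quantity $\mathcal L_aT+1+\xi$ equals $g-b\,\partial_-h$ and $g+b\,\partial_-h$ respectively. Hence
$$
g\ge b\,|\partial_-h|,\tag{S6}
$$
and $-e_1$ is strictly better than $-e_2$ exactly when $\partial_-h>0$.

By Lemmas 4 and 5, $\langle h\rangle/(\sigma L)$ is locally bounded as a function of $s/L$. Pass to a subsequence along which it converges locally weak-$*$ to a function $H_\infty$. Then $H\le H_\infty\le0$. Summation by parts and $bL\to\infty$ give
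$$
\frac{[g]_\kappa}{b\sigma}\to\int H_\infty\,\partial_+\kappa,\tag{S7}
$$
where $\partial_\pm=(\partial_x\pm\partial_y)/2$ on continuum functions. By Eq. (S6), $g=O(b\sigma)$ and $\partial_-h=O(\sigma)$ in the mean.

**Step 2: separation of scales.** The identity $h=\mu*h-G*\Delta h$ reads
$$
h=\chi-G*g-b\,\partial_+G*h+\mu*h.\tag{S8}
$$
Apply $\partial_-$ and put $w=\mu*\partial_-h$. Both $\partial_-G*g$ and $b\,\partial_+G*\partial_-h$ are $O(br\sigma)=o(\sigma)$ in the mean. Thus, in the mean,
$$
\partial_-h=\zeta+w+o(\sigma),\qquad w=O(\sigma),\qquad\nabla w=O(\sigma/r).\tag{S9}
$$

**Step 3: Gaussian averaging.** Divide the lattice into cells of side $\lfloor r/\lambda\rfloor$. By the $\ell^1$ Poincaré inequality, $w$ differs from its cell average by $O(\sigma/\lambda)$ in the mean.

Truncate the kernel of $\zeta$ at radius $r/\lambda^2$. The discarded part has variance $O(v^2\ln\lambda)=o(\sigma^2)$. The truncated field has a range of dependence much smaller than a cell. After division by $\sigma$, its empirical distribution function in a cell therefore has, at each point $z$, variance $o(1)$ and mean $\Phi(z)+o(1)$.

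Chebyshev's inequality bounds the expected tails by $C/z^2$. By dominated convergence, the expected $L^1$ distance between this empirical distribution function and $\Phi$ tends to zero. That distance controls the averages of all 1-Lipschitz functions at once, in particular $z\mapsto|q+z|$ for every real $q$.

We may thus take for $q$ the cell average of $w/\sigma$, although it depends on the disorder. This gives
$$
[\,|\partial_-h|\,]_\kappa/\sigma=[\Psi(w/\sigma)]_\kappa+o(1).\tag{S10}
$$

**Step 4: identification of $w$.** By convexity,
$$
\mathcal B=\Psi(w/\sigma)-\Psi(p)-\Psi'(p)(w/\sigma-p)\ge0 .
$$
Since $\sum\mu=1$, we have $[w/\sigma]_{\tilde\kappa}\to-\int H_\infty\partial_-\tilde\kappa$ for every test function $\tilde\kappa$. For $\kappa\ge0$, Eqs. (S6), (S7) and (S10) then yield
$$
\limsup[\mathcal B]_\kappa\le\int\Bigl\{H_\infty\bigl[\partial_+\kappa+\partial_-(\Psi'(p)\kappa)\bigr]+\bigl[p\Psi'(p)-\Psi(p)\bigr]\kappa\Bigr\}.
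$$

Because $\Psi'(p)=(x-y)/(x+y)$, the operator
$$
\mathcal R=\partial_++\Psi'(p)\,\partial_-=\frac{x\partial_x+y\partial_y}{x+y}
$$
is a radial derivative. The function $H$ is homogeneous of degree one, so $\mathcal RH=H/(x+y)=p\Psi'(p)-\Psi(p)$. In the sense of distributions, we have shown that
$$
0\le\limsup[\mathcal B]_\kappa\le-\int\kappa\,\mathcal R(H_\infty-H).\tag{S11}
$$

Hence $H_\infty-H$ is nonincreasing along almost every ray from the origin. But $0\le H_\infty-H\le-H\le x+y$, which vanishes at the origin. Therefore $H_\infty=H$, and Eq. (S11) gives $[\mathcal B]_\kappa\to0$. The limit does not depend on the subsequence, so both conclusions hold along the full sequence.

By Lemma 5, the weak convergence to $H$ is also convergence in $L^1_{\rm loc}$. Since $h^0$ is negligible, this proves Eq. (8).

Strict convexity of $\Psi$ implies that $w/\sigma-p\to0$ in probability, for a random landscape and a uniformly chosen site of $L\mathcal K$. By Eq. (S9), in the same sense,
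$$
\partial_-h/\sigma-(p+\zeta/\sigma)\to0.\tag{S12}
$$

**Step 5: outward actions are rarely optimal.** Let $f=\mu*h$. Lemma 1 and Eq. (S2) give $|\nabla^jf|\le C\ell Dr^{-j}$ for $j=1,2,3$, since the kernel $\nabla^j\mu$ has zero sum. In particular, $\nabla^3f$ and $b\nabla^2f$ are uniformly $o(1)$.

In the mean, $\Delta f-b\,\partial_+f=\mu*(g-\xi)=o(1)$. We also have the operator identities
$$
\begin{aligned}
\Delta&=2\nabla_1^2-2(\nabla_1+\nabla_2)\partial_-+(\text{third differences}),\\
\partial_+&=\nabla_1-\partial_-+(\text{second differences}),
\end{aligned}
$$
with bounded coefficients. Put $f_1=\nabla_1f$. Since $\partial_-f=w$, Eq. (S9) gives $2\nabla_1f_1-bf_1=o(1)$ in the mean. Thus
$$
(1+b/2)\,|f_1(s)|\le|f_1(s+e_1)|+o(1).
$$
Summing against $\kappa\ge0$, we get
$$
b\,[\,|f_1|\,]_\kappa\le C\ell D/(rL)+o(1)=o(1).
$$
Since $\nabla_2f=f_1-2w+(\text{second differences of }f)$, we conclude that $\nabla f=o(\ell)$ in the mean.

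Taking a difference of Eq. (S8) now gives
$$
\nabla h=-b\,\partial_+G*\nabla h+o(\ell)\quad\text{in the mean}.
$$
Iterate this relation $\lceil\lambda\rceil$ times. The total range is $O(r\lambda)=o(L)$, and $\|b\,\partial_+G\|_1=o(1)$. By Lemma 1, the final remainder is at most $Ce^{-3\lambda}\ell D=o(1)$. Therefore $\nabla h=o(\ell)$ in the mean, and
$$
(\mathcal L_{e_i}-\mathcal L_{-e_i})T=b\,[T(s+e_i)-T(s-e_i)]=2+o(1)
$$
in the mean. By Markov's inequality, an outward action is optimal on a vanishing expected fraction of the sites.

**Step 6: the law of the action.** At the remaining sites, the sign of $\partial_-h$ decides between the two inward actions. We use Eq. (S12) and the Gaussian limit of $\zeta/\sigma$. In spatial mean, the probabilities that $\partial_-h$ is positive, negative and zero converge to
$$
\Phi(p)=\frac x{x+y},\qquad1-\Phi(p)=\frac y{x+y},\qquad0 .
$$
This proves Theorem 1. ∎

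### S6. Proof of Theorem 2

Let $\Delta_\Lambda$ be the Laplacian with reflecting walls, and let $\Gamma(s,s')$ be the mean-zero Green function of $-\Delta_\Lambda$. We use two standard consequences of the method of images and the local limit theorem [12].

First, $|\nabla_s\Gamma(s,s')|\le C/(1+|s-s'|)$. Second,
$$
-|\Lambda|\,L^{-1}\nabla_s\Gamma(s,0)-\nabla U(s/L)\to0
$$
locally uniformly for $s/L\in(-1,1)^2\setminus\{0\}$. Here $U$ has period 2 in both coordinates and solves $-\Delta U=1-4\delta_0$.

Suppose $\varepsilon L\to0$. By Eq. (2), $-\Delta_\Lambda T=1+\xi+\nu$ off the origin, with $|\nu|\le Cb|\nabla T|$. Since $\Delta_\Lambda T$ sums to zero,
$$
\nabla T(s)=\sum_{s'\ne0}\bigl[\nabla_s\Gamma(s,s')-\nabla_s\Gamma(s,0)\bigr](1+\xi+\nu)(s').
$$
It follows that $\|\nabla T\|_1\le CL(L^2+b\|\nabla T\|_1)$, and hence $\|\nabla T\|_1\le CL^3$.

Averaged over sites and disorder, the contribution of $\nu$ has modulus $O(bL^2)=o(L)$. By independence, that of $\xi$ has modulus $O(\sqrt{\ln L})$. The constant term contributes $-|\Lambda|\nabla_s\Gamma(s,0)$. Thus $\nabla T/L-\nabla U(s/L)\to0$ in probability at a uniformly chosen site. The same argument applies to $T^{\rm h}$ and to the zero-force time in the disordered landscape.

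The function $(\partial_xU)^2-(\partial_yU)^2$ is analytic off the origin. It is not identically zero, because $U$ has a logarithmic singularity. Hence $a\mapsto a\cdot\nabla U$ has a unique minimizer $\phi^U$ almost everywhere.

In probability, $(\mathcal L_aT-\Delta_\Lambda T)/(bL)-a\cdot\nabla U\to0$. The disordered optimal action, the homogeneous optimal action and the first-order rule are therefore all unique and equal to $\phi^U$, outside a vanishing expected fraction of the sites. This proves the claims for $\varepsilon L\to0$.

Finally, the first-order rule does not depend on $\varepsilon$. In the regime (3), it still agrees with the deterministic policy $\phi^U$ on an expected fraction $1-o(1)$ of the sites. Equation (6) for $\phi^U$, together with the uniqueness statement of Theorem 1, gives the last claim. ∎
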